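# The Rauzy gasket in the set of half-integral multiflow weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a terminal weight μ *half-integral* if the μ-weighted maximum multiflow problem has a half-integral optimum in every undirected graph with integer capacities. We ask what shape the set of half-integral metrics has. We give a triangle of metrics on nine terminals, all of finite fractionality, whose half-integral members form exactly the Rauzy gasket. We also give a ray of metrics on seven terminals whose half-integral members are exactly those with an integer parameter. Hence the set is not semialgebraic for seven or more terminals, although the metrics of finite fractionality form a finite union of polyhedral cones. The length vectors of the solutions of any system of word equations over two letters arise in a similar way. By a recent theorem on word equations, it follows that no algorithm decides whether a rational polyhedron of metrics contains a half-integral one, when the number of terminals is part of the input.

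## 1 Introduction

Consider an undirected graph $G=(V,E)$ with capacity $c:E\to\mathbf Z_+$ and terminal set $S\subseteq V$. A *multiflow* $f=(\mathcal P,\lambda)$ assigns nonnegative values to simple paths between distinct terminals, so that the load of every edge is at most its capacity. For a weight $\mu:\binom S2\to\mathbf R_+$ we study the following problem, where $s_P,t_P$ are the ends of $P$.

> **μ-MFP:** Maximize $\|f\|_\mu=\sum_{P\in\mathcal P}\mu(s_P,t_P)\lambda(P)$ over all multiflows $f$.

The *fractionality* $\operatorname{frac}(\mu)$ is the least $k$ such that μ-MFP has a $1/k$-integral optimum in every $G$, and is $+\infty$ if there is no such $k$. We call μ *half-integral* if $\operatorname{frac}(\mu)\le2$. The theorems of Hu [12], Lovász [20] and Cherkassky [6] provide the classical examples.

Two classification theorems are known. Karzanov [14, 17] characterized the half-integral 0-1 weights by a simple condition on the commodity graph; see [11, Section 7.3]. For general integer weights, Hirai [11], building on [9, 16], proved that $\operatorname{frac}(\mu)<\infty$ if and only if the tight span $T_\mu$ has dimension at most 2, and that in this case $\operatorname{frac}(\mu)\le24$. For metrics, this dimension condition is a Boolean combination of linear inequalities on six terminals at a time [7]. The metrics of finite fractionality on $S$ therefore form a finite union of polyhedral cones. This suggests the following question.

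> *What is the shape of the set of half-integral metrics on a fixed terminal set?*

The sufficient conditions for half-integrality in [11] refer to the orbits of a folder complex realizing μ. The length of these orbits is not bounded in terms of $|S|$. We show that their dynamics is visible in the answer.

Let $\Delta=\{(\alpha,\beta,\gamma)\in\mathbf R_+^3\mid\alpha+\beta+\gamma=1\}$. For $\theta=(\alpha,\beta,\gamma)\in\Delta$, define a metric $\mu_\theta$ on nine terminals by the following table.

| | SE | NE | NW | $w_0$ | $w_1$ | $w_2$ | $w_3$ | $w_4$ |
|---|---|---|---|---|---|---|---|---|
| SW | 2 | 4 | 2 | 2 | 3−2γ | 3α+β | 3+α | 3 |
| SE | | 2 | 4 | 4 | 3 | 1+γ | 3−α | 1 |
| NE | | | 2 | 2 | 3 | 3+γ | β+3γ | 3−2α |
| NW | | | | 4 | 1 | 3−γ | 1+α | 3 |
| $w_0$ | | | | | 3 | 3−γ | 3−α | 3 |
| $w_1$ | | | | | | 2−γ | 2+α | 2 |
| $w_2$ | | | | | | | 3−β | 2+γ |
| $w_3$ | | | | | | | | 2−α |

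The map $\theta\mapsto\mu_\theta$ is affine and injective.

If one entry of a nonnegative triple is at least the sum of the other two, a *subtraction step* decreases that entry by this sum. The *Rauzy gasket* $\mathcal R$ is the set of $\theta\in\Delta$ for which subtraction steps can be repeated forever [2, 3]. It is homeomorphic to the Sierpiński triangle [3], and its Hausdorff dimension lies strictly between 1 and 2 [4, 8]. Our main result is the following.

**Theorem 1.1.** *Let $\theta\in\Delta$.*

1. *If $\theta\in\mathcal R$, then $\operatorname{frac}(\mu_\theta)=2$, and $\mu_\theta$-MFP has an integral optimum in every inner Eulerian graph.*
2. *If $\theta\notin\mathcal R$, then $\operatorname{frac}(\mu_\theta)$ is a multiple of 4 and is at most 24.*

Seven terminals already suffice for arithmetic behavior.

**Theorem 1.2.** *There is a family $(\nu_L)_{L\ge2}$ of metrics on seven terminals, with entries that are rational affine functions of the real parameter $L$, such that $\nu_L$ is half-integral if and only if $L$ is an integer.*

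**Corollary 1.3.**

1. *For $|S|\ge7$, no semialgebraic set has the same rational points as the set of half-integral metrics on $S$.*
2. *For every $n$, some rational metric on seven terminals is not half-integral, but admits a half-integral optimum in every graph with at most $n$ nodes, whatever the integer capacities.*

So, already for seven terminals, half-integrality cannot be characterized by finitely many polynomial inequalities, nor tested on graphs of bounded order.

These examples belong to a more general phenomenon. A *word equation* is an identity $U=U'$ between words in the letters $0,1$ and variables $X_1,\dots,X_k$. A solution substitutes possibly empty binary words for the variables. Its *length vector* is $(|X_1|,\dots,|X_k|)$.

**Theorem 1.4.** *From a finite system of word equations one can compute a terminal set $S$, a rational polyhedron $D\subseteq\mathbf R_+^k$, and a rational piecewise affine map $\xi\mapsto\mu^\xi$ from $D$ to metrics on $S$ of finite fractionality, such that*
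$$\{\xi\in D\mid \mu^\xi\text{ is half-integral}\}$$
*is exactly the set of length vectors of solutions.*

Word equations with length constraints were recently shown to be undecidable [25, 26]. This gives the following.

**Corollary 1.5.** *No algorithm decides, given a finite set $S$ and a rational polyhedron of metrics on $S$, whether the polyhedron contains a half-integral metric. This holds even if all its members have finite fractionality.*

All these metrics come from one construction, by systems of diagonal "mirrors" in a square. For a single rational noncrossing system, half-integrality can be decided in polynomial time (Theorem 6.1).

The closest earlier work is [11]. We use its integrality theorem for locally sparse complexes, and Section 4 extends its blow-up of the two-commodity rectangle. Nonorientable orbits appear as an obstruction in Karzanov's work on 0-extensions [15], and in [11, Section 7.2] for commodity graphs. The interval exchanges of Section 5 were studied in connection with tiling billiards [5, 13, 22], where their relation to the Rauzy gasket was found. The renormalization lemma we need is a form of that relation, and we include a short proof. Viewing a word equation as a system of overlapping intervals goes back to Makanin [21]. Our contribution is an exact translation between such systems and half-integrality (Theorem 2.2), and the consequences above.

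A different kind of unbounded behavior with a fixed number of terminals was found for flow sparsifiers in [18]. Recent progress on upper bounds for fractionality, for demand graphs of matching number at most two, is described in [19]. We do not determine the exact value in Theorem 1.1 (2); Conjecture 1.4 (2) of [11] predicts 4. We also do not determine whether the numbers seven and nine are smallest possible.

**Organization.** Section 2 defines mirror metrics and states the criterion for their half-integrality. Sections 3 and 4 prove its two directions. Section 5 proves Theorems 1.1 and 1.2 and Corollary 1.3. Section 6 treats word equations and algorithms.

**Notation.** Metrics may vanish on distinct points. A graph is *inner Eulerian* if the capacities at each nonterminal node have an even sum. The plane has coordinates $(u,v)$, and $\operatorname{dist}$ denotes the $l_1$-distance between sets. Results of [11] are numbered as in its version of January 2012.

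## 2 Basics on mirror metrics

We begin with a fact that lets us pass from rational to real weights.

**Lemma 2.1.** *Fix $k$ and a class of graphs with terminal set $S$. The set of weights μ for which μ-MFP has a $1/k$-integral optimum in every graph of the class is closed.*

*Proof.* A given graph has finitely many $1/k$-integral multiflows. So the best value among them is continuous in μ, and so is the optimal value. The two agree on a closed set. Intersect these sets over the class. □

### 2.1 Mirror systems

A *mirror system* $M$ consists of a square $\Omega=[0,L]^2$, $L>0$, and finitely many segments $R_i\subseteq\Omega$ of slope $\sigma_i\in\{1,-1\}$, called *mirrors*. A mirror may be a single point. Let $h_i$ be the length of its projection to an axis, and let $R_i^\circ$ be $R_i$ without its ends.

The system is *noncrossing* if $R_i^\circ\cap R_j^\circ=\emptyset$ whenever $\sigma_i\ne\sigma_j$. It is *rational* if $L$ and the ends of all mirrors are rational.

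The terminal set $S$ consists of the corners SW, SE, NE, NW of Ω and one new point $w_i$ for each mirror. Put $R_{w_i}=R_i$ and $h_{w_i}=h_i$. For $p\in\Omega$ put $R_p=\{p\}$ and $h_p=0$. For distinct $s,t\in\Omega\cup S$ define

$$d(s,t)=h_s+\operatorname{dist}(R_s,R_t)+h_t. \tag{2.1}$$

This is a metric, because $R_s$ has diameter $2h_s$. Its restriction $\mu_M$ to $S$ is the *mirror metric* of $M$.

Geometrically, attach to Ω along each $R_i$ a right isosceles triangle with hypotenuse $R_i$ and apex $w_i$. We call it a *page*, and give it the $l_1$-metric with axes along its legs. The apex is at distance $h_i$ from every point of $R_i$, and a detour through a page is never a shortcut. So (2.1) is the length metric of the resulting space $\mathcal K(M)$, restricted to $\Omega\cup S$.

The *orbit graph* of $M$ has the horizontal and vertical lines of the plane as vertices. For each $i$ and each $p\in R_i^\circ$, it has an edge of sign $\sigma_i$ joining the two lines through $p$. We call $M$ *twisted* if some cycle of this graph has an odd number of negative edges.

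A *signing* labels the vertices by $\pm1$ so that the sign of each edge is the product of the labels of its ends. A system with a signing is untwisted. Conversely, in an untwisted system every finite subgraph has a signing.

**Theorem 2.2.** *Let $M$ be a noncrossing mirror system.*

1. *If $M$ is twisted, there is a graph in which $\mu_M$-MFP has no $1/k$-integral optimum unless $4$ divides $k$.*
2. *If $M$ is rational and untwisted, then $\mu_M$-MFP has an integral optimum in every inner Eulerian graph. In particular, $\mu_M$ is half-integral.*
3. *If $M$ is rational, then $\mu_M$-MFP has a $1/24$-integral optimum in every graph.*

In all our applications the diagonal $u=v$ of Ω is a mirror. Its edges form a matching of positive edges, and contracting them preserves twistedness. Apart from isolated vertices, the result is the *reduced graph*. Its vertex set is $(0,L)$, and each interior point $(u,v)$ of another mirror $R_i$ gives an edge $\{u,v\}$ of sign $\sigma_i$.

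### 2.2 Folder complexes

We recall what we need from [10, 11]. A *folder* is a unit square, or a union of $m$ right isosceles triangles with unit legs and a common hypotenuse. The latter is a *$K_{2,m}$-folder*. All edges other than hypotenuses are called *legs*.

A simply connected complex of folders, any two of which meet in at most one leg or one vertex, is an *F-complex* if it satisfies the *flag condition*: no three legs at a vertex lie pairwise in three distinct folders. It carries the $l_1$-length metric.

An orientation of the edges is *admissible* if each folder has a *source* and a *sink* such that each of its edges leaves the source or enters the sink. The complex is *orientable* if it has such an orientation. *Orbits* are the classes of edges generated by declaring equivalent the opposite legs of a square, and all edges of a $K_{2,m}$-folder. For a union $U$ of orbits, $\mathcal K/U$ arises from $\mathcal K$ by contracting the edges outside $U$.

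Given a vertex $p$ and an admissibly oriented orbit, consider $p$ itself, the heads of the legs of the orbit that leave $p$, and the sinks of the folders of the orbit that have source $p$. The vertex $p$ is *sparse* if, for every oriented orbit, any two of these vertices lie in a common folder of the subcomplex formed by the cells containing $p$. An orientable F-complex is *locally sparse* if all its vertices are sparse.

**Theorem 2.3** (Hirai [11, Proposition 2.1 and Theorems 1.5, 2.2, 6.4]). *Assign to each terminal a vertex of an F-complex $\mathcal K$. Let $U$ be a union of orbits, and let $\mu(s,t)$ be the distance between the images of $s$ and $t$ in $\mathcal K/U$.*

1. *μ-MFP has a $1/24$-integral optimum in every graph.*
2. *If $\mathcal K$ is locally sparse, μ-MFP has an integral optimum in every inner Eulerian graph.*

## 3 Twisted systems

Here we prove Theorem 2.2 (1). We build a graph from a quarter-integral multiflow that follows a twisted cycle. We then show that all optima share one quarter-integral quantity.

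### 3.1 Construction

Take a cycle of the orbit graph with an odd number of negative edges. Let its edges, in order, come from points $p_1,\dots,p_n$, with indices modulo $n$. In this section $s_j$ and $\sigma_j$ denote the terminal and the slope of the mirror belonging to the $j$th edge. The terminals $s_j$ need not be distinct. We have

$$\sigma_1\sigma_2\cdots\sigma_n=-1. \tag{3.1}$$

The orbit graph is bipartite, so $n$ is even. Since $M$ is noncrossing, $n\ne2$. Hence $n\ge4$ and the $p_j$ are distinct. They lie in the interior of Ω, and the segments $p_jp_{j+1}$ are alternately horizontal and vertical.

The node set is $V=S\cup\{x_1,\dots,x_n,z\}$. Define positions by $\rho(s)=s$ for $s\in S$ and $\rho(x_j)=p_j$, and let $\rho(z)$ be the point on the left side of Ω at the height of $p_1$. Write $e_j=x_jx_{j+1}$. Let $f$ consist of the following paths.

- **(F1)** The paths $(\mathrm{NW},z,\mathrm{SW})$, $(\mathrm{SW},z,x_1,\mathrm{NE})$ and $(\mathrm{NW},z,x_1,\mathrm{SE})$, each of value $1/2$.
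- **(F2)** For each $j$, two paths $(s_j,x_j,t)$, of values $1/4$ and $3/4$. Here $t$ runs over NW, SE if $\sigma_j=1$, and over SW, NE if $\sigma_j=-1$.
- **(F3)** For each $j$, a path from SW to NE of value $a_j\in\{1/4,3/4\}$, and a path from NW to SE of value $1-a_j$. Both have the inner nodes $x_j,x_{j+1}$, in the order that makes the image monotone in both coordinates.
- **(F4)** For each $j$, the paths $(\mathrm{SW},x_j,\mathrm{NE})$ and $(\mathrm{NW},x_j,\mathrm{SE})$, with values in $[0,1)$.

**Lemma 3.1.** *The values in (F3) and (F4) can be chosen so that all edge loads are integers.*

*Proof.* The edges at $z$, the edges $s_jx_j$ and the edges $e_j$ have load 1. It remains to treat the edges from $x_j$ to the corners. It suffices that, before (F4) is added, the differences
$$D_j=\operatorname{load}(x_j\mathrm{NE})-\operatorname{load}(x_j\mathrm{SW}),\qquad D'_j=\operatorname{load}(x_j\mathrm{SE})-\operatorname{load}(x_j\mathrm{NW})$$
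are integers, since (F4) can then round up all four loads. All congruences below are modulo 1.

Let $g_j=\pm a_j$ be the signed value of the SW-to-NE path on $e_j$, measured from $x_j$ to $x_{j+1}$. By choosing $a_j$, we can give $g_j$ either of the residues $\pm1/4$. The two paths of (F3) traverse a horizontal edge in the same direction, and a vertical edge in opposite directions. So the signed value of the NW-to-SE path is congruent to $-g_j$ if $e_j$ is horizontal, and to $g_j$ if $e_j$ is vertical. Modulo 1, the contributions are as follows.

- (F3) contributes $g_{j-1}-g_j$ to $D_j$, and $\pm(g_{j-1}+g_j)$ to $D_j'$.
- (F2) contributes $1/2$ to $D_j'$ if $\sigma_j=1$, and to $D_j$ if $\sigma_j=-1$.
- (F1) contributes $1/2$ to both $D_1$ and $D_1'$.

Since $2g_j\equiv1/2$, all differences are integers provided that
$$g_j\equiv\sigma_jg_{j-1}\quad(2\le j\le n),\qquad g_1\equiv-\sigma_1g_n.$$
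These conditions are consistent by (3.1). □

Let $G$ consist of the edges of positive load, with these loads as capacities. Give each edge $xy$ the length $d(\rho(x),\rho(y))$. All these lengths are positive.

Each path $P$ of $f$ has length $\mu_M(s_P,t_P)$. For (F2), this holds because the distance to the corner $t$ is constant along the mirror. For the other paths it holds by monotonicity. Thus $\|f\|_{\mu_M}$ equals the sum of capacity times length over all edges. By the triangle inequality, this sum bounds the value of every multiflow. Therefore $f$ is optimal, and:

> (3.2) Every optimal multiflow saturates all edges, and each of its paths $P$ of positive value has length $\mu_M(s_P,t_P)$.

### 3.2 Analysis of the optimal multiflows

Let $f'$ be a $1/k$-integral optimum, with paths of value zero discarded. Since $\mu_M$ is a metric, splitting paths at intermediate terminals keeps optimality. So we may assume that no path of $f'$ has a terminal as an inner node.

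**Lemma 3.2.** *Each path $P$ of $f'$ other than $(\mathrm{NW},z,\mathrm{SW})$ can be oriented and given a sign $\epsilon_P\in\{1,-1\}$ such that:*

1. *along every edge of $P$ whose ends are both positioned in Ω, the functions $u$ and $\epsilon_Pv$ are nondecreasing;*
2. *if $P$ contains $s_jx_j$, then $\epsilon_P=-\sigma_j$.*

*Proof.* Let $P$ run from $s$ to $t$. It contains some $x_j$. Delete those ends of $P$ that are not corners. The image of the rest runs from a point $q\in R_s$ to a point $q'\in R_t$. By (3.2), its length is $r=\operatorname{dist}(R_s,R_t)$. We have $q\ne q'$, because the $p_j$ are distinct interior points and each $x_j$ is adjacent to only one terminal that is not a corner. So $r=\|q'-q\|_1>0$.

Separate the convex set $R_t-R_s$ from the open $l_1$-ball of radius $r$. This gives a vector η with $\|\eta\|_\infty=1$ and $\eta\cdot y\ge r$ for all $y\in R_t-R_s$. Hence $\eta\cdot(q'-q)=r$, and every step δ of the image satisfies $\eta\cdot\delta=\|\delta\|_1$.

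If an end of $P$ belongs to a mirror, the linear function η attains an extremum over that mirror at an interior point. Then η is orthogonal to the mirror, so $\eta\in\{\pm1\}^2$. If both ends are corners, both coordinates change on the way to an interior point $p_j$, and again $\eta\in\{\pm1\}^2$. Reversing $P$ if necessary, we have $\eta=(1,\epsilon_P)$. □

Regard these oriented paths as unit flows. In the manner of the sum-and-difference method for two commodities [24], put
$$\varphi=\sum_P\lambda(P)\,P,\qquad \psi=\sum_P\epsilon_P\lambda(P)\,P.$$
Both flows are conserved at every $x_j$. By (3.2) and Lemma 3.2 (1), the following values do not depend on $f'$.

- On an edge from $x_j$ to a corner, φ and ψ equal the capacity, in the directions of increasing $u$ and increasing $v$, respectively.
- On a horizontal edge $e_j$, $\varphi=1$ in the direction of increasing $u$. On a vertical edge $e_j$, $\psi=1$ in the direction of increasing $v$.
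- From $z$ to $x_1$ we have $\varphi=1$ and $\psi=0$. Indeed, the three unit edges at $z$ are saturated, so each pair of them carries $1/2$. The paths entering $zx_1$ from SW have sign $1$, and those entering from NW have sign $-1$.

Let $\varphi_j$ be the value of φ from $s_j$ to $x_j$. By Lemma 3.2 (2), the corresponding value of ψ is $-\sigma_j\varphi_j$. All of this applies to $f$ as well, for which $\varphi_j=\pm1/2$. Let $\delta_j$ be the difference between the values of $\varphi_j$ for $f'$ and for $f$.

If $e_j$ is vertical, conservation of φ on $\{x_j,x_{j+1}\}$ gives $\delta_{j+1}=-\delta_j$. If $e_j$ is horizontal, conservation of ψ gives $\delta_{j+1}=-\sigma_j\sigma_{j+1}\delta_j$. Each $x_j$ lies on exactly one horizontal edge of the cycle. Going once around, we obtain
$$\delta_1=(-1)^n\sigma_1\cdots\sigma_n\,\delta_1=-\delta_1.$$

So $\varphi_1=\pm1/2$ for $f'$ too. The unit edge $s_1x_1$ is saturated. Hence the paths traversing it from $s_1$ to $x_1$ have total value $(1+\varphi_1)/2\in\{1/4,3/4\}$. Thus 4 divides $k$. □

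## 4 Untwisted systems and blow-up

Here we prove Theorem 2.2 (2) and (3). By scaling, assume that $L$ and the ends of the mirrors are integral. We thicken every lattice line of $\mathcal K(M)$ to a strip, following the idea of [11, Section 6.2].

### 4.1 The complex $\mathcal K^*$

Let $\Omega^*$ be a square array of unit cells $(k,l)$, $0\le k,l\le2L$. The cell $(k,l)$ represents the point $(k/2,l/2)$ of Ω.

A mirror with $h_i>0$ has $2h_i-1$ such points in its interior, and each of them satisfies $k\equiv l\pmod2$. The diagonals of slope $\sigma_i$ of the corresponding cells form a segment $R_i^*$. Attach a page along $R_i^*$, and cut it into unit squares and $2h_i-1$ small triangles along the hypotenuse. Call the resulting complex $\mathcal K^*$.

Since $M$ is noncrossing, at most one diagonal of each cell is used. A cell with a used diagonal, together with the small triangles attached to it, is a $K_{2,m}$-folder. The remaining squares are folders too. Two folders meet in at most one leg or one vertex. The complex is contractible, because each page retracts to its hypotenuse.

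Color a horizontal leg in column $k$ of $\Omega^*$ by the parity of $k$, and a vertical leg in row $l$ by the parity of $l$. In a page, take the two legs of the page as horizontal and vertical directions. Each of its columns and rows contains exactly one small triangle. Give the horizontal legs of the column, or the vertical legs of the row, the color of the cell carrying that triangle. Hypotenuses get the color of their cell.

Call a folder *pure* if its edges have one color, and *mixed* otherwise. Every $K_{2,m}$-folder is pure, and every orbit has one color.

**Lemma 4.1.**

1. *If a vertex $p$ is incident to at least two legs of one color, then all its legs of that color lie in one pure folder.*
2. *Every leg lies in at most one mixed folder.*

*Proof.* Colors alternate along the columns and along the rows, both in $\Omega^*$ and in each page. Of the at most two folders containing a leg, at most one is therefore mixed. This is (2).

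For (1), first let $p$ lie in a page but not on its hypotenuse. It has at most one horizontal and one vertical leg of the given color. If both exist, they span a square or a small triangle.

Now let $p\in\Omega^*$. Within $\Omega^*$ it again has at most one horizontal and one vertical leg of the given color. If both exist, they span the unique cell at $p$ whose legs all have that color. Any further leg of that color at $p$ belongs to a small triangle whose hypotenuse ends at $p$. This triangle is attached to the same cell. □

The flag condition follows. Among three legs at a vertex, two have the same color and hence lie in one pure folder. If the third has that color too, it lies in the same folder, and no other folder contains two of the three. Otherwise the third would have to lie in two distinct mixed folders, contrary to Lemma 4.1 (2). So $\mathcal K^*$ is an F-complex.

Place the terminals at the corners of $\Omega^*$ and at the apexes of the pages. If $h_i=0$, place $w_i$ at a corner of the cell representing $R_i$. Let $U$ be the set of odd edges, which is a union of orbits.

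Contracting the even edges turns $\Omega^*$ into Ω. It turns the page over $R_i^*$, which has $h_i$ odd columns and $h_i$ odd rows, into the page over $R_i$. Thus $\mathcal K^*/U=\mathcal K(M)$, with all terminals in their original places. Theorem 2.3 (1) now gives Theorem 2.2 (3).

### 4.2 Orientability and sparsity

Suppose that $M$ is untwisted. Take a signing of the subgraph of the orbit graph induced by the lines $u=k/2$ and $v=l/2$, $0\le k,l\le 2L$.

Direct the horizontal legs of column $k$ to the right if the line $u=k/2$ has label $1$, and to the left otherwise. Direct the vertical legs of each row upward or downward in the same way. The source and sink of a cell are then the ends of the diagonal whose slope is the product of its two labels. For a cell on $R_i^*$ this product is $\sigma_i$, so its used diagonal joins its source to its sink. Direct that diagonal, and the legs of the attached small triangles, from source toward sink. Finally, extend these directions in parallel along the columns and rows of each page. The resulting orientation is admissible.

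Fix a vertex $p$ and an oriented orbit. The legs and folders at $p$ that occur in the definition of sparsity all have the color of the orbit. If $p$ has at most one leg of this color, there is no such folder, and the condition holds because every leg lies in a folder.

Otherwise all legs of this color at $p$ lie in one pure folder $F$, by Lemma 4.1 (1). Any pure folder of this color at $p$ shares two legs with $F$, and so equals $F$. Hence all the vertices in question lie in the folder formed by the cells of $F$ that contain $p$. So $p$ is sparse.

Thus $\mathcal K^*$ is locally sparse, and Theorem 2.3 (2) gives an integral optimum in every inner Eulerian graph. Doubling the capacities of an arbitrary graph gives half-integrality. This completes the proof of Theorem 2.2. □

## 5 Seven and nine terminals

### 5.1 Proof of Theorem 1.2 and Corollary 1.3

For $L\ge2$, let $N_L$ be the noncrossing system in $[0,L]^2$ with the three mirrors
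$$[(0,0),(L,L)],\qquad [(0,1),(L-1,L)],\qquad [(L-\tfrac12,\tfrac12),(L,0)].$$
Put $\nu_L=\mu_{N_L}$. The distances between the mirrors are $1$, $L-1$ and $L$. The numbers $h_i$ and the distances to the corners are affine in $L$ as well. So $\nu_L$ is affine in $L$.

The reduced graph has positive edges $\{x,x+1\}$ for $0<x<L-1$, and negative edges $\{s,L-s\}$ for $0<s<1/2$.

If $L\notin\mathbf Z$, put $s=(L-\lfloor L\rfloor)/2$. Then $s,s+1,\dots,L-s$ is a cycle with exactly one negative edge. If $L\in\mathbf Z$, label $x$ by $1$ when its fractional part is less than $1/2$, and by $-1$ otherwise. This is a signing. Theorem 1.2 now follows from Theorem 2.2. □

*Proof of Corollary 1.3.* (1) Adding one-point mirrors at SW increases $|S|$ without changing the orbit graph or the affine dependence on $L$. A semialgebraic subset of a line is a finite union of points and intervals. It cannot contain all large integers while avoiding all large odd multiples of $1/2$.

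(2) We may take the graph to be complete on $n$ nodes, allowing zero capacities. The multiflows then form a polytope whose constraint matrix does not depend on $c$. At any point of it, the cone of feasible directions is determined by the set of tight constraints. So only finitely many such cones occur, over all $c$, and each is finitely generated. Consequently the set of optimal multiflows for $c$ and μ depends on μ only through the signs of finitely many linear forms, independent of $c$.

For $\mu=\nu_L$ these signs are constant once $L$ is large. For a large integer $L$, the metrics $\nu_L$ and $\nu_{L+1/2}$ therefore have the same optima in every graph with at most $n$ nodes. The first is half-integral and the second is not. □

### 5.2 The mirror system of $\mu_\theta$

For $\theta=(\alpha,\beta,\gamma)\in\Delta$, let $M_\theta$ be the system in $[0,2]^2$ consisting of the diagonal $R_0$ and four mirrors of slope $-1$:
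$$\begin{aligned}
R_1&=[(0,\,2-\gamma),\ (1-\gamma,\,1)], & R_2&=[(1-\gamma,\,\alpha),\ (1-\gamma+\alpha,\,0)],\\
R_3&=[(1-\gamma+\alpha,\,2),\ (1+\alpha,\,2-\gamma)], & R_4&=[(1+\alpha,\,1),\ (2,\,\alpha)].
\end{aligned}$$
The interiors of $R_1,R_3$ lie above the diagonal and those of $R_2,R_4$ below it. So $M_\theta$ is noncrossing.

We have $(h_0,\dots,h_4)=(2,1-\gamma,\alpha,\gamma,1-\alpha)$. The distances from $R_0$ to $R_1,\dots,R_4$ are $\gamma,\beta,\beta,\alpha$. The distances for the pairs $12,13,14,23,24,34$ are
$$1-\alpha,\quad 1+\alpha,\quad \alpha+\gamma,\quad 2,\quad 1+\gamma,\quad 1-\gamma.$$
The distance from a corner to a mirror is attained at an end of the mirror. Substituting in (2.1) gives the table of Section 1, so $\mu_{M_\theta}=\mu_\theta$.

We next describe the twisted cycles in a symmetric form. Let $(\alpha,\beta,\gamma)$ be any nonnegative triple with sum $\ell>0$. On the circle $\mathbf R/\ell\mathbf Z$ consider the open, possibly empty, arcs
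$$A=(0,\alpha),\qquad B=(\alpha,\alpha+\beta),\qquad C=(\alpha+\beta,\ell),$$
and put $Y=A\cup B\cup C$. Any two of these arcs are consecutive. Their *fold* is the reflection of the arc that they span:
$$r_{AB}(y)=\alpha+\beta-y,\qquad r_{BC}(y)=\alpha-y,\qquad r_{CA}(y)=\alpha-\gamma-y.$$
A fold is defined on the two arcs in its name, and folds are distinguished by their names. Exactly two folds are defined at each point of $Y$.

A *tour* of length $n$ is a cyclic sequence of points $y_1,\dots,y_n\in Y$ and folds $r_1,\dots,r_n$ with $y_{j+1}=r_j(y_j)$ and $r_{j+1}\ne r_j$. Points may repeat. A tour uses both folds at each of its points. The existence of tours of a given length is invariant under scaling and permuting the triple.

**Lemma 5.1.** *$M_\theta$ is twisted if and only if θ has a tour of odd length.*

*Proof.* The set $R_1^\circ\cup\dots\cup R_4^\circ$ is the graph of a partial injection $F$ of $(0,2)$. The reduced graph has the edges $\{x,F(x)\}$, all negative. So $M_\theta$ is twisted if and only if $F$ has an orbit of odd period.

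The map $F$ reflects each of the intervals $(0,1-\gamma)$, $(1-\gamma,1+\alpha)$, $(1+\alpha,2)$ in itself and then adds 1 modulo 2. It is undefined at the point that would be sent to 0. The points $0,1-\gamma,1+\alpha$ are outside its domain, and the points $\alpha,1,2-\gamma$ are outside its range. Hence all periodic points lie in the six arcs
$$A,\ B;\qquad C,\ A+1;\qquad B+1,\ C+1.$$

Associate $r_{AB}$, $r_{CA}$ and $r_{BC}$ with these three pairs of arcs, respectively. Reduction modulo 1 then identifies the points of the six arcs with the pairs $(y,r)$, where $y\in Y$ and $r$ is a fold defined at $y$. The reflection sends $(y,r)$ to $(r(y),r)$, and adding 1 switches to the other fold. So periodic orbits of $F$ give tours of the same length. Conversely, a tour gives a periodic point whose period divides its length. □

### 5.3 Renormalization

The following is the renormalization of [2, 22], in the form that we need.

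**Lemma 5.2.** *A triple $\theta\in\Delta$ has a tour of odd length if and only if $\theta\notin\mathcal R$.*

*Proof.* If a triple satisfies all three strict triangle inequalities, then
$$\ell/2-\gamma\in A,\qquad \ell/2\in B,\qquad \ell/2+\alpha\in C$$
form a tour of length 3.

Otherwise, by symmetry, let $\alpha\ge\beta+\gamma$. On the circle $\mathbf R/\alpha\mathbf Z$ consider the arcs
$$B'=(0,\beta),\qquad A'=(\beta,\alpha-\gamma),\qquad C'=(\alpha-\gamma,\alpha).$$
They represent the triple $(\alpha-\beta-\gamma,\beta,\gamma)$. We compare the tours of the two triples.

An old tour visits neither β nor $\alpha-\gamma$ as a point of $A$, because $r_{AB}(\beta)=\alpha$ and $r_{CA}(\alpha-\gamma)=0$ are not in $Y$. Its steps from $A$ to $A$ are of two kinds. A step by $r_{AB}$ is the new fold $r_{A'C'}$, and a step by $r_{CA}$ is the new fold $r_{B'A'}$.

The fold $r_{AB}$ maps $B$ onto $B'$, and $r_{CA}$ maps $C$ onto $C'$. So the other steps come in blocks of three: a step from $B'\cup C'$ into $B\cup C$, a step by $r_{BC}$, and a step back to $B'\cup C'$. On $B\cup C\subseteq(\alpha,\ell)$, both maps into $A$ are given by
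$$y\mapsto\alpha+\beta-y\pmod\alpha.$$
This map carries the arc $[\alpha,\ell]$ isometrically onto the arc $[-\gamma,\beta]$. It therefore conjugates $r_{BC}$ to $r_{C'B'}$, and each block acts as one step by $r_{C'B'}$.

At every point of $A'\cup B'\cup C'$, the two old folds start steps or blocks realizing the two new folds. Replacing blocks by single steps is thus a bijection from old tours to new tours. It decreases the length by twice the number of steps by $r_{BC}$. In particular, it preserves parity.

If $\theta\notin\mathcal R$, finitely many subtraction steps lead to strict triangle inequalities. The tour of length 3 then lifts to an odd tour of θ.

If $\theta\in\mathcal R$, suppose that it has an odd tour. A tour using only two folds alternates between them and has even length. So an odd tour uses all three folds, and every subtraction step strictly shortens it. This cannot continue forever. □

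### 5.4 Proof of Theorem 1.1

Rational points are dense in Δ. By Theorem 2.2 (3) and Lemma 2.1, $\operatorname{frac}(\mu_\theta)\le24$ for all $\theta\in\Delta$. If $\theta\notin\mathcal R$, then $M_\theta$ is twisted by Lemmas 5.1 and 5.2. Theorem 2.2 (1) gives assertion (2).

For rational $\theta\in\mathcal R$, the same lemmas and Theorem 2.2 (2) give integral optima in all inner Eulerian graphs. By Lemma 2.1, this extends to all of $\mathcal R$ once we show that rational points are dense in $\mathcal R$.

Let $\theta\in\mathcal R$, and let $Q_n$ be the integer matrix that undoes its first $n$ subtraction steps. Then θ lies in the triangle $\Delta_n$ spanned by the normalized columns of $Q_n$. A triple with a zero entry can be subtracted forever, so $\partial\Delta_n\subseteq\mathcal R$. Rational points are dense in $\partial\Delta_n$.

Since $\det Q_n=1$, the ratio of the areas of $\Delta_n$ and Δ is the reciprocal of the product of the column sums of $Q_n$. Each step adds one column to the other two, so this ratio tends to 0. Hence the distance from θ to $\partial\Delta_n$ tends to 0, which proves density.

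Thus $\operatorname{frac}(\mu_\theta)\le2$ on $\mathcal R$. Finally, join one inner node to $w_0$, NW and SE by unit edges. These terminals are pairwise at distance 4. The fractional optimum is 6 and the integral optimum is 4, so $\operatorname{frac}(\mu_\theta)=2$. □

## 6 Word equations and algorithmic implications

### 6.1 Proof of Theorem 1.4

Let the equations be $U_r=U'_r$. For $\xi\in\mathbf R_+^k$, give each letter length 1 and the variable $X_i$ length $\xi_i$. Let $D$ be the set of ξ for which the two sides of every equation have the same length.

For $\xi\in D$, lay out the following intervals consecutively, starting at 0, and let $L$ be their total length:

- intervals $I_0,I_1$ of length 1;
- for each variable, an interval $I_{X_i}$ of length $\xi_i$;
- for each equation, an interval $W_r$ of the length of its sides;
- for each variable, an interval $J_i$ of length $\xi_i+2$.

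Each side of the $r$th equation divides $W_r$ into subintervals, one for each occurrence of a symbol. Let $M^\xi$ consist of the following mirrors in $[0,L]^2$:

1. the diagonal;
2. for each occurrence of a symbol $y$, with subinterval $W$, the diagonal of slope $1$ of $I_y\times W$;
3. the diagonal of slope $-1$ of $I_0\times I_1$;
4. in each square $J_i\times J_i$, translates of the second and third mirrors of $N_{\xi_i+2}$.

The interior of the mirror in item 3 lies in $(0,1)\times(1,2)$, which meets no other mirror. The squares $J_i\times J_i$ contain copies of noncrossing systems. So $M^\xi$ is noncrossing. Put $\mu^\xi=\mu_{M^\xi}$.

In the coordinates $u+v$ and $v-u$, mirrors are axis-parallel segments and the distance is the $l_\infty$-distance. So each entry of $\mu^\xi$ is a maximum of at most five explicit rational affine functions of ξ. The map $\xi\mapsto\mu^\xi$ is therefore piecewise affine, with computable pieces. Rational points are dense in $D$, so every $\mu^\xi$ has finite fractionality by Theorem 2.2 (3) and Lemma 2.1.

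The reduced graph is the disjoint union of a part on the intervals $I_y,W_r$, copies of the reduced graphs of the $N_{\xi_i+2}$, and isolated vertices. If some $\xi_i$ is not an integer, then $M^\xi$ is twisted by Section 5.1, and $\mu^\xi$ is not half-integral.

Suppose now that ξ is integral. The copies of $N_{\xi_i+2}$ are untwisted. Cut the intervals $I_y$ and $W_r$ into open unit cells. By Theorem 2.2, it remains to show that this part of the graph is untwisted exactly when there is a solution with length vector ξ.

Given such a solution, write the letter $y$ on $I_y$ for $y=0,1$, the value of $X_i$ on $I_{X_i}$, and the common value of $U_r$ and $U_r'$ on $W_r$. Label a point $-1$ if it lies in a cell carrying the letter 1, and $1$ otherwise. Positive edges come from integer translations that preserve letters. Negative edges join the cell $I_0$ to the cell $I_1$. So this is a signing.

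Conversely, suppose that the graph is untwisted. The midpoints of $I_0$ and $I_1$ are joined by a negative edge, so no path of positive edges joins them. Write 1 on each cell whose midpoint is connected to that of $I_1$ by positive edges, and 0 on every other cell. Then $I_0$ carries 0, $I_1$ carries 1, and each mirror of item 2 matches cells with equal letters. The words on the intervals $I_{X_i}$ form a solution with length vector ξ. □

### 6.2 Undecidability

We use the following theorem of [25]; see also [26].

> *Satisfiability of a finite conjunction of word equations and length equalities is undecidable over the binary alphabet, with variables ranging over possibly empty words.*

*Proof of Corollary 1.5.* Given such a conjunction, apply Theorem 1.4 to its word equations. Intersect $D$ with the length equalities, which are linear conditions on ξ. Cover the result by finitely many rational polyhedra contained in it, on each of which $\xi\mapsto\mu^\xi$ is affine. Their images are computable rational polyhedra of metrics of finite fractionality. The conjunction is satisfiable if and only if one of these images contains a half-integral metric. □

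### 6.3 Testing a single mirror metric

For a single rational system, the situation resembles that of word equations with prescribed lengths, which can be solved in polynomial time [23].

**Theorem 6.1.** *Given a rational noncrossing mirror system $M$ in binary encoding, one can decide in polynomial time whether $\mu_M$ is half-integral.*

*Proof.* Scale $M$ to be integral. By Theorem 2.2, it suffices to decide whether $M$ is twisted. Each edge of the orbit graph imposes a relation $v=\sigma_iu+b$ with $b\in\mathbf Z$. Going around a twisted cycle gives an equation $x=-x+b'$ with $b'\in\mathbf Z$. So all lines of such a cycle have half-integer coordinates, and we may restrict the orbit graph to these $2(2L+1)$ lines.

Number the vertical lines and then the horizontal lines in order. Each mirror with $h_i>0$ becomes a *pairing*, that is, an isometry between two intervals of integers. Form the double cover in which positive edges stay in their sheet and negative edges change sheets. It is described by twice as many pairings. A component lifts to two components if it contains no twisted cycle, and to one otherwise. Hence $M$ is untwisted if and only if the cover has twice as many components as the base.

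Agol, Hass and Thurston [1] count the orbits of $m$ pairings on $\{1,\dots,N\}$ in time polynomial in $m\log N$. Two applications of their algorithm finish the test. □
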